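# Eliminating Aliasing in Image Rescaling Through Redundant Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertible rescaling network samples an image on a fixed grid, so its reconstruction generally depends on where the image lies relative to that grid. This work determines when nonlinear convolutional networks can remove this aliasing. For color images and any rescaling factor $s\ge2$, no flow on an orthonormal wavelet basis is alias-free. On every redundant tight frame alias-free flows exist, and we compute their optimal reconstruction error for every stationary image distribution: only the images with fewer than $s^2/3$ distinct translates are lost. Thus aperiodic distributions can be reconstructed arbitrarily well, although no alias-free network reconstructs both a black and a white image. The separation persists in approximate form. For even $s$ and a bounded Lipschitz constant, aliasing stays bounded away from zero on a basis, while its optimal decay on a redundant frame is exponential in the receptive radius.

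## 1. Introduction

Images are routinely cropped and repositioned before being stored at reduced resolution, so the position of the sampling grid relative to the scene is arbitrary. This leads to a basic question: *Can a learned low-resolution (LR) representation be decoded in a way that does not depend on where the grid lies?*

We study this question in the LR2Flow model of Bao, Pang, Shen, Zheng, and Zou [1]. Let $W$ be a wavelet tight frame with $m$ subbands and stride $s$, and let $F$ be an invertible network on its coefficients. The first output subband is kept. The others are set to zero, as in the inference stage of [1]. The downscaling, upscaling, and round-trip operators are
$$
\varphi(x)=[F(Wx)]_1,\qquad \psi(y)=W^\top F^{-1}(y,0),\qquad T=\psi\circ\varphi. \tag{1.1}
$$
Weight sharing makes $T$ commute with shifts by multiples of $s$. We call the model *alias-free* if $T$ commutes with every shift $S_v$:
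$$
T(S_vx)=S_vT(x)\qquad\text{for all images }x\text{ and all }v\in\mathbb Z^2. \tag{1.2}
$$

Translation invariance is a classical reason for using redundant wavelets [3]. There, however, all coefficients are retained. In (1.1) only one decimated subband survives, however redundant $W$ is, so it is unclear whether redundancy should matter.

We show that it decides the question. For color images, (1.2) is impossible on an orthonormal basis at any depth. One additional subband makes it possible, and further subbands do not lower the optimal error. That error is given by an exact formula involving only images of very short period. We also quantify the aliasing that remains when flat images must be reproduced.

**Notations.** Images with $c$ channels belong to $X=\ell^\infty(\mathbb Z^2;\mathbb R^c)$, with $\|x\|=\sup_v|x_v|$ and $|\cdot|$ Euclidean. We write $(S_vx)_u=x_{u+v}$ and $B_r=[-r,r]^2\cap\mathbb Z^2$. LR images belong to $Y=\ell^\infty(\Gamma;\mathbb R^c)$, where $\Gamma=s\mathbb Z^2$ and $s\geq 2$. A constant image is called *flat* and is identified with its color. The aliasing frequencies are $\Xi=\frac{2\pi}{s}\{0,\dots,s-1\}^2$.

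## 2. Related Work

Downsampling is a well-known source of shift sensitivity in convolutional networks [4]. Existing remedies fall into three categories: (i) short anti-aliasing filters, which give approximate equivariance [5]; (ii) ideal low-pass filters, which are exact but act on the whole image [6, 7]; and (iii) adaptive sampling, which selects a grid by a global, discontinuous rule and passes its index to the decoder [8, 9].

For linear spaces, the obstruction is described by Balian–Low theorems [10, 11, 12], which are the closest precedents of our negative results. Suppose that lattice translates of finitely many functions form a frame for a space invariant under a finer lattice. If the index does not divide the minimal number of generators, then some generator satisfies $\int|x||f(x)|^2dx=\infty$ [12]. These theorems require less localization than ours, but do not address nonlinear encoders and decoders. Nonlinearity changes the answer: in our setting a linear alias-free round trip of color images is zero, whereas a ReLU round trip can be arbitrarily accurate. The analysis in [1] bounds the error of single-block flows and does not consider equivariance.

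Several of our tools adapt known ideas. The linearization of nonsmooth networks is inspired by lexicographic differentiation [13] and order invariance in local algorithms [14]. Markers and periodic obstructions are familiar from embedding problems in dynamics [15, 16], and our matching step is the standard exhaustion argument of ergodic theory. Placing an encoder and a decoder in two coupling layers follows augmented flows [17]. The degree argument quantifies the orientation obstruction behind the fact that $\mathbb R^3$ is not a Cartesian square [18].

## 3. The Alias-Free Rescaling Model

This section specifies the networks and then analyzes exact and approximate equivariance.

### 3.1. Admissible Networks

The operator $W:X\to Y^m$ applies $m$ finitely supported filters to each channel and samples on $\Gamma$. It satisfies $W^\top W=I$, and its first subband is denoted by $W_L$. Necessarily $m\ge s^2$, with equality exactly for an orthonormal basis.

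Consider maps between these spaces that commute with shifts in $\Gamma$. Such a map $G$ is *local* if each output pixel is a locally Lipschitz function of finitely many input pixels, definable in an o-minimal expansion of the real field [19]. Definability holds for finite networks built from affine maps, products, exponentials, ReLU, sigmoid, and tanh [20]. The map is *quasi-local* if on every bounded set
$$
|G(x)_v-G(x')_v|\le\sum_u\ell_{u-v}|x_u-x'_u|\qquad\text{for some nonnegative }\ell\in\ell^1(\mathbb Z^2). \tag{3.1}
$$
Local maps are quasi-local, and quasi-local maps are closed under composition.

A pair $(\varphi,\psi)$ is *admissible* if $\varphi$ is local and $\psi$ is quasi-local. A bijection $F$ of $Y^m$ is an *admissible flow* if $F$ is local and $F^{-1}$ is quasi-local. Its pair (1.1) is then admissible.

Both convolutional backbones of [1] are covered. Coupling layers are local in both directions. For a residual block $y=x+\phi(x)$ of radius $r$, with $\phi$ having $\ell^2$-Lipschitz constant $L<1$, iterating $x=y-\phi(x)$ gives
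$$|x_0-x_0'|\le\sum_{i\ge0}L^i\|y-y'\|_{\ell^2(B_{ir})},$$
so the inverse is quasi-local.

### 3.2. Reconstruction Error Analysis

Let $q$ be any shift-invariant Borel probability measure on $([0,1]^c)^{\mathbb Z^2}$. We study
$$
e^*=\inf\big\{\mathbb E_q|x_0-T(x)_0|^2:\ F\text{ is admissible and }T\text{ is alias-free}\big\}. \tag{3.2}
$$

**Case I: orthonormal bases.** For grayscale and color images, the constraint set is empty.

**Proposition 3.1.** *If $m=s^2$, an admissible alias-free flow exists if and only if $s^2$ divides $c$.*

**Case II: redundant frames.** Define
$$\mathcal P=\{x\in X:\ x\text{ has fewer than }s^2/c\text{ distinct translates}\}.$$
The following obstruction does not require invertibility.

**Proposition 3.2.** *If an admissible pair is alias-free, then $T$ maps all of $\mathcal P$ to one flat image.*

Propositions 3.1 and 3.2 are proved in Appendix A. A ReLU network may be nondifferentiable at every periodic image, so the proofs use nearby images whose Jacobians converge to a periodic operator.

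With redundancy, $\mathcal P$ is the only obstruction.

**Proposition 3.3.** *Let $c\ge2$, $m>s^2$, $a\in[0,1]^c$, and $\varepsilon>0$. There is an admissible alias-free flow, composed of linear layers and two additive ReLU coupling layers, such that*
$$
\mathbb E_q|x_0-T(x)_0|^2\le\mathbb E_q\big[|x_0-a|^2\,\mathbf 1_{\mathcal P}(x)\big]+\varepsilon,
\qquad
\mathbb E_q|\varphi(x)_0-(W_Lx)_0|^2\le\varepsilon .
$$

The proof is given in Appendix B. Its equivariance is exact on all of $X$, including images outside the support of $q$. Propositions 3.2 and 3.3 give the lower and upper bounds in our main result.

**Theorem 3.4.** *Let $c\ge2$. For every redundant tight frame and every stationary $q$,*
$$
e^*=\min_{a\in\mathbb R^c}\ \mathbb E_q\big[|x_0-a|^2\,\mathbf 1_{\mathcal P}(x)\big]. \tag{3.3}
$$
*This value can be approached while the LR image converges in mean square to $W_Lx$. In particular, $e^*=0$ whenever $q(\mathcal P)=0$.*

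**Remark 3.5.** If $c<s^2$, a linear admissible alias-free pair has $T=0$. This follows by applying Lemma A.3 to the undecimated encoder and the rows of $T$. Thus *alias-free rescaling by flows needs both redundancy and nonlinearity*.

### 3.3. Aliasing Analysis

When $c<s^2$, a network that reproduces flat images must alias. We measure the amount by the *aliasing gain*
$$\alpha(T)=\max_{v\in\mathbb Z^2}\operatorname{Lip}(S_{-v}TS_v-T).$$
On a basis, the defect occurs at every contrast level and even without locality.

**Proposition 3.6.** *Let $m=s^2$, with $s$ even and $c$ odd, and put $U=S_{(s/2,0)}$. Let $F$ be any homeomorphism of $Y^m$ commuting with shifts in $\Gamma$. Suppose that $T$ fixes a flat image $a$ and is $K$-Lipschitz on the ball $\|x-a\|\le\rho$, where $\rho>0$. Then this ball contains an image $x$ with*
$$T(x)=x,\qquad \|T(Ux)-Ux\|\ge\frac{\rho}{K+2}.$$
*Consequently, $\alpha(T)\ge1/(K+2)$.*

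We say that $T$ has *radius $R$* if $T(x)_v$ depends only on $x|_{v+B_R}$.

**Proposition 3.7.** *Let $c<s^2<m$ and $R\ge s-1$. Let $\alpha_R$ be the infimum of $\alpha(T)$ over admissible flows whose round trip has radius $R$ and fixes all flat images. Then*
$$
s^{-2}\,16^{-s^2R}\ \le\ \alpha_R\ \le\ 2s^2(2R+1)^2\,2^{-\lfloor R/(s-1)\rfloor}.
$$
*The upper bound is satisfied by a linear, $1$-Lipschitz round trip.*

Both proofs are deferred to Appendix C.

## 4. Applications

**Rescaling by two.** Take RGB images and $s=2$. No admissible flow on the Haar basis or PixelUnshuffle is alias-free. Suppose such a network fixes mid-gray and is $K$-Lipschitz on valid images. It then reconstructs some valid image exactly, but makes a pixel error of at least $1/(2K+4)$ on its one-pixel shift. The B-spline frame of [1] has nine subbands, so Theorem 3.4 applies, and $\mathcal P$ consists of the flat images alone.

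**Rescaling by four.** Here $\mathcal P$ consists of the images with at most five translates. Every alias-free admissible pair erases all $2\times2$-periodic textures and all stripe patterns of period at most five. This includes the multilevel architecture of [1]. Stripes of least period six can be recovered arbitrarily well on a redundant frame of stride four.

**General autoencoders.** Proposition 3.2 applies to any strided convolutional encoder–decoder satisfying our assumptions. If $c<s^2$, an alias-free round trip of radius $R$ outputs the same color at the center of every flat $(2R+1)\times(2R+1)$ patch. Exact schemes such as [6–9] therefore have no admissible counterpart with this bottleneck that reproduces flat images.

## 5. Conclusion

Redundancy determines whether a convolutional flow can rescale color images without aliasing, and the cost of exact equivariance is given by (3.3).

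The construction is an existence result, with no bound on network size or conditioning. It uses one flow on all frame coefficients. Its first nonlinear coupling layer is conditioned on several subbands, as in [2], whereas those of [1] are conditioned on one. For $c=1$ we prove only the lower bound in (3.3).

## Appendix A. Proofs of Propositions 3.1 and 3.2

For a local map $H$ on $X$, define its undecimated version by $\widetilde H(x)_v=H(S_vx)_0$ for $v\in\mathbb Z^2$. Throughout, $\Lambda$ is a finite-index subgroup of $\mathbb Z^2$. A *$\Lambda$-filter* is a linear map of finite radius commuting with shifts in $\Lambda$.

**Lemma A.1.** *Let $H$ be local and let $p\in X$ be $\Lambda$-periodic. There are $\zeta^j\to0$ in $X$ and $\Lambda$-filters $\Phi_t$ such that the following holds for almost every $t\in[0,1]$. For each $v$, the function $\widetilde H(\cdot)_v$ is $C^1$ near $tp+\zeta^j$ for all large $j$, and its derivative there converges to $h\mapsto(\Phi_th)_v$.*

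*Proof.* We use two facts from [19, Chapters 3 and 7]. Bounded definable functions have one-sided limits in each variable, and these are definable in the remaining variables. Also, a definable function is $C^1$ outside a closed definable null set.

Write $H(x)_0=f(x|_{B_r})$, and let $Z$ be such a null set for $f$. Put $J=Df$ outside $Z$ and $J=0$ on $Z$. Then $J$ is definable and locally bounded.

Order the scalar entries of an image lexicographically by position and then channel. For finitely many entries $i_1<\dots<i_n$, write
$$\operatorname{Lim}=\lim_{\zeta_{i_1}\downarrow0}\cdots\lim_{\zeta_{i_n}\downarrow0}.$$
This iterated limit exists for locally bounded definable functions and is unaffected by dummy variables. For a patch $\kappa$, set $J^*(\kappa)=\operatorname{Lim}J(\kappa+\zeta)$.

We have $\operatorname{Lim}\mathbf 1_Z(\kappa+\zeta)=0$. Indeed, the innermost limit is the indicator of a set of parameters whose fibers in $Z$ contain an interval. That set is null by Fubini's theorem, and the argument can be repeated for each variable.

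Define $(\Phi_th)_v=J^*((tS_vp)|_{B_r})\,(S_vh)|_{B_r}$, which is a $\Lambda$-filter. For $\zeta$ supported in $B_{j+r}$, put $\kappa_v=(S_v(tp+\zeta))|_{B_r}$ and
$$
\Delta_j(t,\zeta)=\sum_{v\in B_j}\Big(\mathbf 1_Z(\kappa_v)+\big|J(\kappa_v)-J^*((tS_vp)|_{B_r})\big|\Big).
$$
Translations preserve the lexicographic order, so $\operatorname{Lim}\Delta_j(t,\zeta)=0$ for every $t$. Applying dominated convergence once for each variable, we can choose $\|\zeta^j\|\le1/j$ with $\int_0^1\Delta_j(t,\zeta^j)\,dt\le2^{-j}$. Hence $\Delta_j(t,\zeta^j)\to0$ for almost every $t$. ∎

*Proof of Proposition 3.1.* If $s^2$ divides $c$, undo $W$ and rearrange $c/s^2$ full-resolution channels into the LR image. The round trip is the projection onto those channels, which is alias-free.

Conversely, let $T$ be alias-free. Since $W$ is invertible, $\varphi\circ\psi=I$. Thus $\varphi\circ T=\varphi$, and (1.2) gives
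$$\widetilde\varphi=\widetilde\varphi\circ T=(\widetilde\varphi\circ\psi)\circ\varphi.$$
Apply Lemma A.1 to $H=F\circ W$ with $p=0$ and $\Lambda=\mathbb Z^2$. We obtain a convolution $\Psi$ with $s^2c$ output channels. Let $\Phi$ consist of its first $c$ channels.

Apply (3.1) to $H^{-1}$ and to $\widetilde\varphi\circ\psi$, comparing the outputs produced by $\zeta^j+\delta h$ and $\zeta^j$. Divide by $\delta$, let $\delta\downarrow0$, and then let $j\to\infty$. The difference quotients are uniformly bounded, so the reverse Fatou lemma gives
$$
|h_v|\le\sum_{w\in\Gamma}\ell_{w-v}|(\Psi h)_w|,\qquad
|(\Phi h)_v|\le\sum_{w\in\Gamma}\ell_{w-v}|(\Phi h)_w|. \tag{A.1}
$$

For $\omega\in\mathbb R^2$, consider the space of complex images
$$E_\omega=\bigoplus_{\xi\in\Xi}e^{i(\omega+\xi)\cdot v}\,\mathbb C^c.$$
It has dimension $s^2c$, and shifts in $\Gamma$ act on it by scalars. By the first inequality, $h\mapsto(\Psi h)_0$ is injective on $E_\omega$, hence bijective. Therefore $h\mapsto(\Phi h)_0$ has rank $c$. By the second inequality, it has the same kernel as $\Phi|_{E_\omega}$. With $\widehat\Phi$ denoting the symbol of $\Phi$, we obtain
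$$c=\sum_{\xi\in\Xi}\operatorname{rank}\widehat\Phi(\omega+\xi).$$
A matrix of trigonometric polynomials has its maximal rank almost everywhere. For almost every $\omega$, all $s^2$ summands are therefore equal. ∎

**Lemma A.2.** *Let $(\varphi,\psi)$ be admissible with $\alpha=\alpha(T)<\infty$, and let $p$ be $\Lambda$-periodic. There are a $\Lambda$-filter $\Phi:X\to X$ and $g\in\ell^1(\mathbb Z^2;\mathbb R^c)$ such that:*

*(a) $\langle g,p\rangle\ge|T(p)_0-T(0)_0|$;*

*(b) $|\langle g,h\rangle|\le\alpha\|h\|$ whenever $\Phi h$ vanishes on a coset of $\Gamma$;*

*(c) if $T$ has radius $R$, then $g$ is supported in $B_R$.*

*Proof.* Put $\tau(x)=T(x)_0$. Since $\varphi(S_\gamma x)_w=\widetilde\varphi(x)_{w+\gamma}$, comparing $T$ with $S_{-\gamma}TS_\gamma$ gives, on bounded sets,
$$
|\tau(x)-\tau(x')|\le\alpha\|x-x'\|+\sum_{v\in\gamma+\Gamma}\ell_v|\widetilde\varphi(x)_v-\widetilde\varphi(x')_v|. \tag{A.2}
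$$
For $\gamma=0$ the first term can be omitted.

Apply Lemma A.1 to $\varphi$. The functions $t\mapsto\tau(tp+\zeta^j)$ are uniformly Lipschitz, so
$$
|\tau(p)-\tau(0)|\le\int_0^1\limsup_j\Big|\frac{d}{dt}\tau(tp+\zeta^j)\Big|\,dt .
$$
Choose $t$ at which all these derivatives exist, the conclusion of Lemma A.1 holds, and the integrand is at least $|\tau(p)-\tau(0)|$. Set $\Phi=\Phi_t$ and
$$
\nu(h)=\limsup_{j\to\infty}\ \limsup_{x\to tp+\zeta^j,\ \delta\downarrow0}\frac{|\tau(x+\delta h)-\tau(x)|}{\delta}.
$$
Because the base point varies in the inner limit, $\nu$ is a seminorm on $X$. It satisfies $\nu(p)\ge|\tau(p)-\tau(0)|$. By (A.2) and the reverse Fatou lemma,
$$
\nu(h)\le\alpha\|h\|+\sum_{v\in\gamma+\Gamma}\ell_v|(\Phi h)_v|,\qquad
\nu(h)\le\sum_{v\in\Gamma}\ell_v|(\Phi h)_v|.
$$
The Hahn–Banach theorem gives a linear functional $g$ with $|g|\le\nu$ and $g(p)=\nu(p)$, proving (a). The first bound gives (b). The second shows that $g(h\mathbf 1_{B_n})\to g(h)$, so $g$ is represented by an $\ell^1$ sequence. If $T$ has radius $R$, then $\nu$ vanishes on images supported outside $B_R$, which gives (c). ∎

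**Lemma A.3.** *Suppose that $c[\mathbb Z^2:\Lambda]<s^2$ and that $\Phi,g$ satisfy (b). For a unit vector $e\in\mathbb R^c$, put $\widehat g(\omega)=\sum_v\langle g_v,e\rangle e^{i\omega\cdot v}$. Then*
$$\min_{\xi\in\Xi}|\widehat g(\omega+\xi)|\le s^2\alpha\qquad\text{for every }\omega.$$
*If $\alpha=0$, then $g=0$.*

*Proof.* Let $h_\omega(v)=e^{i\omega\cdot v}e$. Then $(\Phi h_\omega)_v=e^{i\omega\cdot v}A(\omega)_v$, where $A(\omega)$ is a $\Lambda$-periodic image whose entries are trigonometric polynomials in $\omega$. Such images form a space of dimension less than $s^2$, so there is a nontrivial relation
$$\sum_{\xi\in\Xi}b_\xi A(\omega+\xi)=0. \tag{A.3}$$
For any such relation, put $h^\gamma=\sum_\xi b_\xi e^{-i\xi\cdot\gamma}h_{\omega+\xi}$. Then $\Phi h^\gamma$ vanishes on $\gamma+\Gamma$. Property (b) extends to complex images by multiplying by a phase and taking real parts. Therefore
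$$\Big|\sum_\xi b_\xi e^{-i\xi\cdot\gamma}\widehat g(\omega+\xi)\Big|\le\alpha\sum_\xi|b_\xi|.$$
Fourier inversion over $\gamma\in\mathbb Z^2/\Gamma$ yields
$$|b_\xi\,\widehat g(\omega+\xi)|\le\alpha\sum_{\xi'}|b_{\xi'}|\qquad\text{for each }\xi.$$
Taking the largest $|b_\xi|$ proves the first claim.

Trigonometric polynomials form an integral domain, so (A.3) also holds identically with trigonometric polynomial coefficients $b_\xi(\omega)$, not all zero. If $\alpha=0$, the continuous function $\widehat g$ then vanishes on a dense set. Since $e$ is arbitrary, $g=0$. ∎

*Proof of Proposition 3.2.* The stabilizer $\Lambda$ of $p\in\mathcal P$ satisfies $c[\mathbb Z^2:\Lambda]<s^2$. Since $\alpha(T)=0$, Lemmas A.2 and A.3 give $T(p)_0=T(0)_0$. Applying this to the translates of $p$ gives $T(p)_v=T(0)_0$ for every $v$. ∎

## Appendix B. Proof of Proposition 3.3

We first show that one spare subband suffices to realize a local pair.

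**Lemma B.1.** *If $m>s^2$, any two local maps $\varphi:X\to Y$ and $\psi:Y\to X$ with piecewise affine rules arise as in (1.1) from an admissible flow consisting of linear layers and two additive coupling layers.*

*Proof.* Identify $X$ with $Y^{s^2}$ through its polyphase components. Then $W$ and its adjoint $W^\top$ are matrices over $\mathcal R=\mathbb R[z_1^{\pm1},z_2^{\pm1}]$, and $\mathcal R^m=\operatorname{im}W\oplus\ker W^\top$.

Every finitely generated projective $\mathcal R$-module is free [21]. Appending a basis of $\ker W^\top$ to the columns of $W$ therefore gives $A\in GL_m(\mathcal R)$ with
$$A^{-1}Wx=(x,0,0),\qquad W^\top A(x,u,u')=x,$$
where $u\in Y$ and $u'\in Y^{m-s^2-1}$. Let $F$ apply $A^{-1}$, then
$$(x,u,u')\mapsto(x,u+\varphi(x),u'),\qquad(x,u,u')\mapsto(x-\psi(u),u,u'),$$
and finally move $u$ to the first position. Substitution gives (1.1). ∎

*Proof of Proposition 3.3.* We cut the image into tiles without reference to the grid. Each tile is described by finite data and one real amplitude, which is stored in a nearby LR entry. It suffices to prove both estimates with $O(\varepsilon)$ in place of $\varepsilon<1$, where the constants depend only on $c$ and $W$.

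**Step 1: markers.** Put $\beta=c/s^2$. Let $q_x$ be the ergodic component of $x$, and let $(O_j)$ be a countable base of the product topology. Almost every $x$ lies in the support of $q_x$.

For almost every $x\notin\mathcal P$, some $O_j$ satisfies $0<q_x(O_j)\le\beta$. If $q_x(\{x\})=0$, any sufficiently small neighborhood of $x$ works. Otherwise $q_x$ is uniform on the finite orbit of $x$, which has at least $1/\beta$ points, and a neighborhood isolating $x$ in its orbit works.

Let $j(x)$ be the least such index, when one exists. It is shift-invariant. Define
$$M=\{x:x\in O_{j(x)}\},\qquad M(x)=\{v:S_vx\in M\}.$$
By the ergodic theorem, the *marker set* $M(x)$ almost surely has a density, which is at most $\beta$. It is nonempty for almost every $x\notin\mathcal P$.

**Step 2: matching.** Call $(w,k)\in\Gamma\times\{1,\dots,c\}$ a *slot*. Enumerate $\mathbb Z^2\times\{1,\dots,c\}$ as $(d_i,k_i)_{i\ge1}$. In round $i$, each unmatched marker $v$ with $v+d_i\in\Gamma$ takes the slot $(v+d_i,k_i)$ if it is free. Different markers request different slots in each round.

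Let $\mathcal E$ be the event that some marker is never matched. This event is $\Gamma$-invariant. On $\mathcal E$ every slot is eventually taken, since that marker requests all of them.

Put $D=\{0,\dots,s-1\}^2$. In each round exactly one $v\in D$ has $v+d_i\in\Gamma$. Using $\Gamma$-invariance and summing over rounds gives
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,\#\{\text{matched markers in }D\}\big]
=\mathbb E\big[\mathbf 1_{\mathcal E}\,\#\{\text{taken slots at }0\}\big]=c\,q(\mathcal E).
$$
Averaging over the $\Gamma$-translates of $D$ and using the density bound gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\#(M(x)\cap D)\big]\le s^2\beta\,q(\mathcal E)=c\,q(\mathcal E).$$
Thus almost surely no marker in $D$, or in any of its $\Gamma$-translates, remains unmatched. The same holds when the slots are placed on any other coset of $\Gamma$.

**Step 3: a finite rule.** Choose $R_0$ so that, with probability at least $1-\varepsilon$, either $x\in\mathcal P$ or $B_{R_0}$ contains a marker. Choose $n$ so that, with probability at least $1-\varepsilon$, all markers in $B_{R_0}$ are matched within $n$ rounds for all $s^2$ cosets. The latter event depends only on the markers in some finite box $B_{R_1}\supset B_{R_0}$.

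Choose a nonempty finite set of thresholds in $(0,1)$, none of which is an atom of a channel of $x_0$. Let $Q$ be the entrywise quantizer that sends each resulting half-open interval of $\mathbb R$ to one of its points in $[0,1]$. As the thresholds become dense, the events determined by finitely many pixels of $Qx$ generate the Borel sets. Hence we can choose $Q$ and such an event $M'$ with
$$|(Qx)_0-x_0|\le\varepsilon\ \text{ for }x_0\in[0,1]^c,\qquad q(M\triangle M')\le\varepsilon/|B_{R_1}|.$$

From now on use the markers of $M'$, which are defined for every $x\in X$ through $Qx$. Call a marker *retained* if it is matched within $n$ rounds for **every** coset. Assign each pixel $u$ to the lexicographically first retained marker in $u+B_{R_0}$, if there is one. Let $P_v(x)$ equal $Qx-a$ on the pixels assigned to $v$, and zero elsewhere.

Shifts permute the cosets, so this construction commutes with all shifts. With probability at least $1-3\varepsilon$, either $x\in\mathcal P$ or pixel $0$ is assigned.

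All these rules have finite radius. Thus there is $L\ge R_0$ such that, for $w\in\Gamma$, the patch $\kappa=(S_wQx)|_{B_L}$ determines:

- the value $(W_LQx)_w$;
- whether $(w,k)$ is held after $n$ rounds by a retained marker $v$;
- if so, the offset $v-w\in B_L$ and the finitely supported image $P_{\kappa,k}=S_wP_v(x)$.

Set $P_{\kappa,k}=0$ for the other slots. There are finitely many patches $\kappa$.

**Step 4: the encoder.** For each $\kappa$, choose $y_\kappa\in\mathbb R^c$ within $\varepsilon$ of its low-pass value. Fix $o\in\mathbb R^c$, depending only on $W$ and $c$, so that every $y_\kappa-o$ has positive entries. Since $c\ge2$, we can arrange that no two $y_\kappa$ lie on the same ray from $o$.

Let $C_\kappa=y_\kappa+[0,\delta]^c$. For sufficiently small $\delta\in(0,\varepsilon)$,
$$
\operatorname{dist}_\infty\big(C_\kappa,\ [o,y_{\kappa'}]\cup C_{\kappa'}\big)\ge\delta\qquad(\kappa'\ne\kappa), \tag{B.1}
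$$
where $[o,y_{\kappa'}]$ is the line segment.

Write $\operatorname{clip}t=\min\{1,\max\{0,t\}\}$. Let $d_{v,r}(x)$ be the least distance from an entry of $x|_{v+B_r}$ to a threshold. For $\eta>0$, define
$$\lambda_w=\operatorname{clip}(d_{w,L}/\eta),\qquad\theta_v=\operatorname{clip}(d_{v,2L}/\eta-1).$$
If $v-w\in B_L$ and $\theta_v>0$, then $\lambda_w=1$. Put $\vartheta_k=\theta_v$ when $(w,k)$ is held by a retained marker $v$, and $\vartheta_k=0$ otherwise. Set
$$\varphi(x)_w=o+\lambda_w(y_\kappa-o)+\delta\vartheta. \tag{B.2}$$
The patch $\kappa$ changes only where $d_{w,L}=0$, and there (B.2) equals $o$ for every $\kappa$. Hence the encoder is continuous and piecewise affine. Moreover, either $\varphi(x)_w\in[o,y_\kappa]$ and $\vartheta=0$, or $\varphi(x)_w=y_\kappa+\delta\vartheta$.

**Step 5: the decoder.** For $z\in\mathbb R^c$ and $y\in Y$, define
$$
\chi_{\kappa,k}(z)=\operatorname{clip}\min\Big\{\frac{(z-y_\kappa)_k}{\delta},\ 1-\frac{\operatorname{dist}_\infty(z,C_\kappa)}{\delta}\Big\},
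$$
$$
\psi(y)=a+\sum_{w\in\Gamma}\sum_{\kappa,k}\chi_{\kappa,k}(y_w)\,S_{-w}P_{\kappa,k}.
$$
By (B.1) and the positivity of $y_\kappa-o$, the number $\chi_{\kappa,k}(\varphi(x)_w)$ equals $\vartheta_k$ for the actual patch and zero for all others. Every retained marker holds exactly one slot, so
$$T(x)=a+\sum_{v\text{ retained}}\theta_v(x)P_v(x)\qquad\text{for all }x\in X.$$
The right-hand side commutes with all shifts, so $T$ is alias-free.

Continuous piecewise affine functions with finitely many pieces are exactly representable by ReLU networks [22]. Lemma B.1 now gives the required flow.

**Step 6: the errors.** The thresholds are not atoms, so we can choose $\eta$ with $q(d_{0,3L}\ge2\eta)\ge1-\varepsilon$. On that event, $\lambda_0=1$ and $\theta_v=1$ for all $v\in B_L$.

We always have $T(x)_0=a+\theta((Qx)_0-a)$ for some $\theta\in[0,1]$. Hence $|x_0-T(x)_0|\le|x_0-a|+\varepsilon$ almost surely. Outside $\mathcal P$, the error is at most $\varepsilon$ except on an event of probability at most $4\varepsilon$. This proves the first estimate.

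Finally, $|\varphi(x)_0-(W_Lx)_0|$ is $O(\varepsilon)$ when $\lambda_0=1$ and is $O(1)$ otherwise. This proves the second. ∎

## Appendix C. Proofs of Propositions 3.6 and 3.7

*Proof of Proposition 3.6.* Let $V$ be the finite-dimensional space of images with periods $(2s,0)$ and $(0,s)$. Since $\varphi\circ\psi=I$, the map $T$ retracts $V$ onto the closed set $\mathcal M=\{x\in V:Tx=x\}$. The encoder identifies $\mathcal M$ homeomorphically with $\mathbb R^c\times\mathbb R^c$. We compute Brouwer degrees in these coordinates. The map $U^2$ exchanges the two factors and reverses orientation because $c$ is odd.

Put $\epsilon=\rho/(K+2)$ and $G=TU|_{\mathcal M}$. Suppose, for contradiction, that $\|Gx-Ux\|<\epsilon$ for all $x\in\mathcal M$ with $\|x-a\|\le\rho$. For such $x$,
$$\big|\|Gx-a\|-\|x-a\|\big|<\epsilon. \tag{C.1}$$
Let $\Omega=\{x\in\mathcal M:\|x-a\|<(K+1)\epsilon\}$, which is open and relatively compact in $\mathcal M$. The homotopy
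$$H_t(x)=T\big((1-t)U^2x+tUGx\big)$$
joins $U^2$ to $G^2$. On $\partial\Omega$ it stays within $K\epsilon$ of $U^2x$, so it avoids $a$. The product formula for degree [23, Section 5] gives
$$-1=\deg(G^2,\Omega,a)=\sum_D\deg(G,\Omega,D)\deg(G,D,a), \tag{C.2}$$
where $D$ runs over the bounded components of $\mathcal M\setminus G(\partial\Omega)$.

Let $N=\{x\in\mathcal M:\|x-a\|\le\rho,\ Gx=a\}$. By (C.1), each $x\in N$ has $\|x-a\|<\epsilon$, so $N\subset\Omega$. The path $T(a+t(x-a))$ joins $a$ to $x$ within distance $K\epsilon$ of $a$, whereas $G(\partial\Omega)$ lies farther away. Thus $N$ lies in the component containing $a$.

If the term of $D$ in (C.2) is nonzero, then $D\subset G(\Omega)$ and $D$ contains a solution of $Gx=a$. By (C.1), $D$ lies in the ball of radius $\rho$. It is therefore the component containing $a$, and the solution sets in $D$ and in $\Omega$ both equal $N$. By excision, this term is $\deg(G,\Omega,a)^2$. The sum in (C.2) is thus nonnegative, a contradiction.

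The bound on $\alpha(T)$ follows because $U^{-1}TU-T$ vanishes at $a$. ∎

*Proof of Proposition 3.7.* For the lower bound, we may assume $s^2\alpha<1$, where $\alpha=\alpha(T)$. Apply Lemmas A.2 and A.3 with $\Lambda=\mathbb Z^2$ and $p$ the flat image of a unit color vector $e$.

The resulting $\widehat g$ has frequencies in $B_R$, and $N=\|\widehat g\|_\infty\ge\widehat g(0)\ge1$. Since $s^2$ translates of $\{|\widehat g|\le s^2\alpha\}$ cover the torus, this set has normalized measure at least $s^{-2}$.

Mahler's inequality [24] states that a polynomial $P$ of degrees $d_1,d_2$ satisfies $\|P\|_\infty\le2^{d_1+d_2}\exp\int\log|P|$ on the torus with normalized measure. Taking $d_1,d_2\le2R$ gives
$$-4R\log2\le\int\log\frac{|\widehat g|}{N}\le s^{-2}\log(s^2\alpha),$$
which is the lower bound.

For the upper bound, put $n=\lfloor R/(s-1)\rfloor$. Let $b=s^{-2}\mathbf 1_{\{0,\dots,s-1\}^2}$, and let $k$ be its $n$-fold convolution. Define
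$$\varphi(x)_w=\sum_uk_ux_{w+u},\qquad\psi(y)_v=s^2\sum_{w\in\Gamma}k_{v-w}y_w .$$
Both maps take convex combinations, so $T$ is $1$-Lipschitz and fixes flat images. Lemma B.1 realizes the pair on $W$.

We have $T(x)_v=\sum_{u\in B_R}t_v(u)x_{v+u}$. With $\widehat k(\omega)=\sum_uk_ue^{i\omega\cdot u}$,
$$\sum_ut_v(u)e^{i\omega\cdot u}=\sum_{\xi\in\Xi}e^{i\xi\cdot v}\,\widehat k(\omega)\,\overline{\widehat k(\omega+\xi)} .$$
The term $\xi=0$ does not depend on $v$. Parseval's identity gives $\sum_\xi|\widehat b(\omega+\xi)|^2=1$, so every other term has modulus at most $2^{-n}$. Therefore $|t_v(u)-t_{v'}(u)|\le2s^22^{-n}$ for all $v,v',u$. Summing over $u\in B_R$ proves the bound. ∎
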